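# A short proof of optimal tree-augmented dynamic Bayesian network learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monteiro, Vinga and Carvalho showed that an optimal tree-augmented dynamic Bayesian network can be learnt in time polynomial in the number of attributes, under any decomposable score. Their proof leaves the combinatorial work to Edmonds' theorem on optimum branchings. We give a self-contained proof by one induction on the number of attributes. An arbitrary attribute is removed from a table of scores by a max-plus star-mesh update, and correctness follows from inserting that attribute into a topological order and deleting it from one. The argument uses no cycle contraction, duality or determinants. It covers the same class of networks, within the same time bound.

## 1 INTRODUCTION

A dynamic Bayesian network (DBN) describes how a collection of attributes evolves over time. Some of its edges lead from one time-slice to the next, and others join attributes of the same slice. Only the latter can form cycles, so only they prevent a learning algorithm from choosing the parents of each attribute separately.

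In a tree-augmented DBN (tDBN), the intra-slice edges form a directed spanning tree, and each attribute has at most $p$ further parents in the previous slice. Monteiro et al. (2015, Theorems 1 and 2) proved that a highest-scoring tDBN can be found in polynomial time for fixed $p$. This paper gives a simpler proof of their result.

### 1.1 RELATED WORK

Learning tree structures through spanning trees goes back to Chow and Liu (1968), and was extended to decomposable scores by Heckerman et al. (1995). Ziebart et al. (2007), for intra-slice forests, and Monteiro et al. (2015), for trees, absorb the best parents from the past into the weight of each intra-slice edge. This reduction takes a few lines, and we keep it. The difficulty lies in the remaining problem, finding a maximum-weight directed spanning tree, for which both papers cite the algorithm of Chu and Liu (1965) and Edmonds (1967).

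The simplest proofs we know for that problem are of two kinds. Contraction proofs (Karp, 1971; Kleinberg and Tardos, 2006; Gusfield, 2011) select a best edge into every node and find a cycle if these edges do not form a tree. They then reweight the graph, contract the cycle, and show that optimality survives contraction and expansion. Primal-dual proofs (Fulkerson, 1974; Frank, 1979) build a weighted laminar family of node sets, and then a tree of tight edges that enters each set exactly once. When the root is not prescribed, as in a tDBN, it is handled by a further step, such as trying every root or penalizing the edges of an artificial one.

The work closest to ours comes from circuit complexity. Fomin et al. (2016, Section 7) compute the generating function of directed spanning trees by a star-mesh transformation, which removes one node at a time and is closely related to the matrix-tree theorem. Its max-plus form computes the optimal weight for a prescribed root, as used by Hertrich and Stargalla (2026). Hertrich and Sering (2025) give a combinatorial proof of the undirected max-plus recurrence. Our Eq. (3) is the directed recurrence, adapted to a free root, and we do not claim it as new. Shortcutting and later relinking a node also appears in recent work on arborescence packing (arXiv:2612.22926).

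### 1.2 OUR APPROACH

Our contribution is a direct proof of the directed recurrence that also constructs the tree and selects its root. Any node may be removed, so no cycle or other structure has to be found first. The smaller instance is a table with one row and one column fewer, so there are no merged nodes to track. Trees are kept in topological order, which makes acyclicity immediate. The plain recursion already meets the required time bound, so the implementation of Tarjan (1977), cited in the original analysis, is not needed either.

Section 2 fixes the definitions. Section 3 contains the algorithm and all proofs, none of which relies on an outside result. Section 4 gives an example, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

Let $V$ be a finite non-empty set of nodes, and let $0\notin V$ stand for "no parent". A *tree* on $V$ is a map $\pi:V\to V\cup\{0\}$ that admits a *listing*: an order of $V$ whose first node, the *root*, is mapped to $0$, and in which every other node $i$ comes after its parent $\pi(i)\in V$. These are exactly the directed spanning trees with arbitrary root, and their listings are their topological orders.

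A *table* $w$ on $V$ has a real entry $w_{ij}$, of any sign, for each $i\in V$ and $j\in V\cup\{0\}$ with $j\neq i$. The weight of a tree is

$$w(\pi)=\sum_{i\in V}w_{i\pi(i)}.$$

Let $\boldsymbol X[t]=\{X_1[t],\dots,X_n[t]\}$ be the attributes at time $t$, and let $\mathcal P_t$ be the family of subsets of $\boldsymbol X[t]$ with at most $p$ elements. For the transition $t\to t+1$, write $Y_j=\{X_j[t+1]\}$ and $Y_0=\emptyset$. A tree-augmented transition network is given by a tree $\pi$ on $\{1,\dots,n\}$ and sets $A_1,\dots,A_n\in\mathcal P_t$, the parents of $X_i[t+1]$ being $A_i\cup Y_{\pi(i)}$. Every such choice is acyclic, because no edge goes back in time.

A decomposable scoring function $\phi$ gives this network the score

$$\sum_{i=1}^n\phi_i\big(A_i\cup Y_{\pi(i)},\,D_t^{t+1}\big),\tag{1}$$

where $D_t^{t+1}$ is the data for the transition and the local terms $\phi_i$ are arbitrary real-valued functions. A tDBN structure consists of one such network per transition, and it is *optimal* if the sum of their scores is maximum. As in Monteiro et al. (2015), the prior network is not part of the optimization.

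## 3 PROPOSED METHOD

### 3.1 OPTIMAL STRUCTURE LEARNING BY NODE ELIMINATION

For each transition, define the best local scores and the corresponding gains by

$$s_{ij}=\max_{A\in\mathcal P_t}\phi_i\big(A\cup Y_j,\,D_t^{t+1}\big),\qquad e_{ij}=s_{ij}-s_{i0},\tag{2}$$

and let $A_{ij}$ be a set attaining the maximum. Algorithm 1 is the algorithm of Monteiro et al. (2015), with its spanning tree step carried out by Algorithm 2.

> **Algorithm 1:** tDBN structure learning
>
> For each transition $t\to t+1$:
>
> 1. Compute the table $e$ and the sets $A_{ij}$ from Eq. (2).
> 2. Let $\pi=\mathrm{BestTree}(\{1,\dots,n\},e)$.
> 3. Give each $X_i[t+1]$ the parents $A_{i\pi(i)}\cup Y_{\pi(i)}$.

Algorithm 2 removes a node $v$ whose best parent is $b$. Each remaining node may then attach to $j$ either directly or through $v$. In the second case it pays the loss $\ell_j$ that $v$ incurs by taking $j$ instead of $b$.

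> **Algorithm 2:** $\mathrm{BestTree}(V,w)$, which returns a tree $\pi$ with a listing
>
> 1. Pick any $v\in V$ and let $U=V\setminus\{v\}$. If $U=\emptyset$, return $\pi(v)=0$.
> 2. Choose $b\in U$ maximizing $w_{vb}$. Put $\ell_j=w_{vb}-w_{vj}$ for $j\in U\cup\{0\}$.
> 3. Let $\tau=\mathrm{BestTree}(U,w')$, where
> $$w'_{ij}=\max\{w_{ij},\;w_{iv}-\ell_j\}.\tag{3}$$
> 4. Let $C=\{i\in U: w'_{i\tau(i)}>w_{i\tau(i)}\}$. Put $\pi(i)=v$ for $i\in C$, and $\pi(i)=\tau(i)$ for $i\in U\setminus C$.
> 5. If $C=\emptyset$, list $v$ last and put $\pi(v)=b$. Otherwise, list $v$ just before the first node $c$ of $C$ in the listing of $\tau$, and put $\pi(v)=\tau(c)$. Return $\pi$.

**Theorem 1.** *Algorithm 2 returns a maximum-weight tree for every table, and Algorithm 1 returns an optimal tDBN for every decomposable scoring function.*

*Proof.* We prove the first claim by induction on $|V|$. A single node has only one tree, so let $|V|\ge2$. By the choice of $b$, we have $\ell_b=0$ and $\ell_j\ge0$ for all $j\neq0$.

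*Inserting $v$.* Step 5 places $v$ before all its children and after its parent, or in first position if $c$ is the root of $\tau$. Hence $\pi$ is a tree. Each $i\in C$ contributes $w_{iv}=w'_{i\tau(i)}+\ell_{\tau(i)}$ to its weight, and each $i\in U\setminus C$ contributes $w'_{i\tau(i)}$. Therefore

$$w(\pi)=w'(\tau)+w_{vb}-\ell_{\pi(v)}+\sum_{i\in C}\ell_{\tau(i)}\;\ge\;w'(\tau)+w_{vb}.\tag{4}$$

Indeed, if $C=\emptyset$ then $\ell_{\pi(v)}=0$. Otherwise the term of $c$ cancels $\ell_{\pi(v)}$, and the other terms are non-negative because no node after $c$ is the root.

*Deleting $v$.* Let $\rho$ be any tree on $V$, and take a listing that begins with the path $P$ from its root to $b$. Delete $v$. Give its child on $P$, if there is one, the parent $\rho(v)$, and give its other children the parent $b$. Parents still precede their children, since $b$ precedes every node outside $P$. If $v$ was the root, it has a child on $P$ because $b\neq v$, and this child becomes the root. We thus obtain a tree $\sigma$ on $U$.

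By Eq. (3), the child on $P$ loses at most $\ell_{\rho(v)}$ in passing from $w(\rho)$ to $w'(\sigma)$. No other node of $U$ loses anything, since $\ell_b=0$. If $v$ has no child on $P$, then it was not the root, so $\ell_{\rho(v)}\ge0$. In either case,

$$w'(\sigma)\;\ge\;\sum_{i\in U}w_{i\rho(i)}-\ell_{\rho(v)}\;=\;w(\rho)-w_{vb}.\tag{5}$$

By induction, $w'(\tau)\ge w'(\sigma)$. Eqs. (4) and (5) now give $w(\pi)\ge w(\rho)$, which proves the first claim.

For the second claim, Eqs. (1) and (2) show that a transition network with tree $\rho$ scores at most $s(\rho)=e(\rho)+\sum_i s_{i0}$, with equality when $A_i=A_{i\rho(i)}$ for all $i$. Algorithm 1 maximizes $e(\rho)$ and takes these sets. It therefore maximizes the score of every transition, and hence their sum. □

The last paragraph uses only that $\pi$ has maximum weight. The conclusion thus holds whichever exact spanning tree procedure is used in Algorithm 1, and however ties are broken.

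### 3.2 COMPLEXITY ANALYSIS

We use the cost model of Monteiro et al. (2015). Let each attribute have at most $r$ states, let transition $t$ have $N_t\ge1$ observations, and put $N=\sum_tN_t$. A local score is evaluated by scanning the data once for each of the at most $r^{p+2}$ configurations of a node and its parents, at cost $\mathcal O(n\,r^{p+2}N_t)$.

**Theorem 2.** *Algorithm 1 evaluates $\mathcal O(n^{p+2})$ local scores per transition and runs in time $\mathcal O(n^{p+3}r^{p+2}N)$.*

*Proof.* We may assume $n\ge2$. The table $s$ has $n^2$ entries, each a maximum over at most $\sum_{k=0}^p n^k\le2n^p$ sets. It is therefore computed in time $\mathcal O(n^{p+3}r^{p+2}N_t)$. Algorithm 2 has $n$ levels of recursion, each taking $\mathcal O(n^2)$ operations, so its cost is absorbed. Summing over $t$ gives the bound. □

### 3.3 EXTENSIONS TO STATIONARY, HIGHER-ORDER AND FOREST MODELS

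The data and the family $\mathcal P_t$ enter the proof only through Eq. (2). For a stationary process, Algorithm 1 is run once on the pooled transitions, within the same time bound. For an $m$-th-order Markov process, $\mathcal P_t$ consists of the sets of at most $p$ nodes from the previous $m$ slices, and each observation spans $m+1$ slices. Theorem 1 is unchanged, and the count in Theorem 2 gives $\mathcal O((nm)^{p+3}r^{p+2}N)$.

The intra-slice graph may also be allowed to be a forest, that is, a branching with any number of roots. For this, let any node of a listing be mapped to $0$, and choose $b$ from $U\cup\{0\}$ in step 2. Then every $\ell_j$ is non-negative, including $\ell_0$, so Eqs. (4) and (5) hold without the remarks about the root. The path $P$ consists of $b$ and its ancestors, and is empty if $b=0$.

## 4 WORKED EXAMPLE

Consider the following gains for three attributes.

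| $w_{ij}$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=1$ | 0 | – | 1 | 6 |
| $i=2$ | 0 | 5 | – | 2 |
| $i=3$ | 0 | 1 | 4 | – |

The individually best parents form the cycle $1\to2\to3\to1$, which Algorithm 2 never has to detect. Removing $v=3$ gives $b=2$ and $(\ell_0,\ell_1,\ell_2)=(4,3,0)$, so

$$w'_{10}=2,\qquad w'_{12}=6,\qquad w'_{20}=0,\qquad w'_{21}=5.$$

The best tree on $\{1,2\}$ is $1\to2$, of weight $7$. Only node $1$ uses an increased entry, so $C=\{1\}$ and node $3$ is inserted before it as the new root. The result is $3\to1\to2$, of weight $7+4=11$.

## 5 CONCLUSION

Optimal tDBN learning follows from one table update and two inequalities, one for inserting a node and one for deleting it. The same argument chooses the root and covers the stationary, higher-order and forest models. Its spanning tree step is cubic, whereas the fastest implementations of Edmonds' algorithm are quadratic on complete graphs. This does not affect the overall bound, which is determined by the computation of the local scores.
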